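\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{algorithms}{Algorithm}[section]
\newtheorem{notation}{Notation}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Ab}{\bar{\mathcal{A}}}
\newcommand{\Oh}{\widehat{\Omega}}
\newcommand{\Sz}{\mathring{S}}

\title{\textbf{A short convergence proof for an isogeometric multigrid solver for the second biharmonic problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sogn and Takacs have analyzed multigrid with the subspace corrected mass smoother for the second biharmonic problem with a zero-order term. Their setting is a single, regularly parameterized patch with splines of maximum smoothness and degree $p\ge3$ on nested quasi-uniform grids with bounded coarsening ratio. For suitable damping, they bound the convergence rate by $1-1/(CL)$, where $L$ is the number of levels and $C$ does not depend on $L$, the grid size, the degree or the weight of the zero-order term. We give a short and elementary proof of this theorem. The coarse approximations are defined by a penalized least-squares fit, which is a contraction in both the $L^2$-norm and the $H^2$-seminorm. The smoother is estimated by means of an identity that reduces it to one term per coordinate direction. Neither the $H^2$-stability of an $L^2$-projector nor a stable splitting of the spline space is needed.
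\end{abstract}

\section{Introduction}

This paper concerns the convergence of a multigrid solver for the boundary value problem
\begin{equation}\label{eq:strong}
  \beta u+\Delta^2u=f\quad\text{in }\Omega,\qquad
  u=g_1\quad\text{and}\quad \Delta u=g_2\quad\text{on }\partial\Omega,
\end{equation}
where $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a regular image of the unit cube and $\beta\ge0$. The case $\beta=0$ is the second biharmonic problem, and positive values of $\beta$ arise in preconditioners for optimal control problems, cf.~\cite{MST}. In Isogeometric Analysis (IgA), the problem is discretized with tensor product splines of degree $p$, and one asks for solvers that do not slow down as $p$ grows.

The subspace corrected mass smoother was designed for this purpose by Hofreither and Takacs~\cite{HT}. It was carried over to biharmonic problems on uniform grids in~\cite{ST19,Sogn}. For~\eqref{eq:strong} on quasi-uniform grids, Sogn and Takacs~\cite[Corollary~5.1]{ST} have proved that the suitably damped multigrid cycle reduces the energy norm of the error by a factor $1-1/(CL)$. Here, $C$ is independent of $p$, $\beta$, the grid size and the number of levels $L$. We do not know of another proof of this result.

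Their proof verifies the hypotheses of a theorem of Bramble, Pasciak, Wang and Xu~\cite{BPWX} for the $L^2$-projectors onto the splines whose even derivatives vanish on the boundary. An $H^2$--$H^4$ error estimate for periodic splines from~\cite{SMS19} is converted by a duality argument and transferred to these spaces by reflection. An inverse inequality then yields the $H^2$-stability of the projectors. The bounds for the smoother are adapted from~\cite[Theorem~17]{ST19} and rest on the $H^2$-stability of a splitting into $2^d$ subspaces.

We prove the same theorem (Corollary~\ref{cor:main}) without these steps, using two observations.

First, the coarse approximations need not come from projectors, and they need not lie in a special subspace. In one variable, we let $Tu$ be the spline with zero boundary values that minimizes $\|u-s\|^2+h^4\|s''\|^2$. This operator is a contraction in $L^2$. For $p\ge3$ and $u\in H^2\cap H^1_0$, comparison with a single spline gives
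\[
  \|u-Tu\|^2+h^4\|(Tu)''\|^2\le h^4\|u''\|^2 .
\]
This one inequality contains both the error estimate and the stability estimate, with constant one and on any grid.

Second, the $2^d$ local contributions to the smoother can be summed exactly. What remains is the zero-order term and one term for each coordinate direction. Both bounds for the smoother then follow from the inverse inequality and the triangle inequality, without any approximation result.

The other ingredients are known, and we include their short proofs. Theorem~\ref{thm:abstract} and its telescoping argument are a version of~\cite[Theorem~1]{BPWX}. Lemma~\ref{lem:J} is a dual form of the induction on the degree in~\cite[Lemma~1]{SMS19}, which goes back to Floater and Sande. Our comparison spline is the Ritz-type projection of~\cite{SMS22}. The inverse inequality in Lemma~\ref{lem:inverse} is~\cite[Theorem~12]{ST19}, and its proof is that of~\cite[Theorem~6.1]{TT}, see also~\cite[Theorem~9]{SMS19}.

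The two observations have relatives in the literature as well. Tensor products of penalized spline fits are used in statistics~\cite{XLR}, and the closely related $K$-functionals are a classical tool in multilevel theory~\cite{BY}. A Kronecker sum representation is used for a related preconditioner in~\cite[Proposition~1]{MTT}, where the univariate bounds are still obtained from a stable splitting.

Apart from textbook facts, we quote only the a priori estimate~\eqref{eq:apriori}, which expresses the coercivity of the continuous problem and is quoted in~\cite{ST} too.

Section~\ref{sec:model} fixes the setting. Section~\ref{sec:mg} describes the multigrid cycle and reduces its convergence to two conditions. The coarse approximations are constructed in Section~\ref{sec:approx}. In Section~\ref{sec:smoother}, we estimate the smoother and conclude the proof.

\section{Model problem and spline spaces}\label{sec:model}

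\subsection{The variational problem}

Let $\Omega$ be a Lipschitz domain and let $\mathbf G:\Oh:=(0,1)^d\to\Omega$ be a bijection. We assume that the derivatives of orders one to three of $\mathbf G$ and of $\mathbf G^{-1}$ are bounded by constants $c_1$ and $c_2$, respectively. Once the boundary data have been homogenized, \eqref{eq:strong} becomes a variational problem in $V:=H^2(\Omega)\cap H^1_0(\Omega)$ with the bilinear form
\[
  (u,v)_\A:=\beta(u,v)_{L^2(\Omega)}+(\Delta u,\Delta v)_{L^2(\Omega)} .
\]
This form is coercive. Indeed, for $D=\Omega$ and for $D=\Oh$, there is a constant $c_D$ with
\begin{equation}\label{eq:apriori}
  \|u\|_{H^2(D)}\le c_D\|\Delta u\|_{L^2(D)}\qquad\forall\,u\in H^2(D)\cap H^1_0(D),
\end{equation}
see~\cite[Lemma~2.3]{MST}.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $L^2(\Oh)$ or $L^2(0,1)$. On the parameter domain, we use the norm
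\[
  \|v\|_{\Ab}^2:=\beta\|v\|^2+\sum_{i=1}^d\|\partial_i^2v\|^2 .
\]
Let $u\in V$ and $\widehat u:=u\circ\mathbf G$. By the chain rule and a change of variables, $u$ and $\widehat u$ have equivalent $L^2$-norms and equivalent $H^2$-norms. By~\eqref{eq:apriori}, $\|u\|_{H^2(\Omega)}$ is equivalent to $\|\Delta u\|_{L^2(\Omega)}$, and
\[
  \sum_{i=1}^d\|\partial_i^2\widehat u\|^2\le\|\widehat u\|_{H^2(\Oh)}^2
  \le c_{\Oh}^2\|\Delta\widehat u\|^2\le d\,c_{\Oh}^2\sum_{i=1}^d\|\partial_i^2\widehat u\|^2 .
\]
Hence there are $\underline c,\overline c>0$, depending only on $d$, $c_1$, $c_2$ and $\Omega$, such that
\begin{equation}\label{eq:equiv}
  \underline c\,\|\widehat u\|_{\Ab}^2\le\|u\|_\A^2\le\overline c\,\|\widehat u\|_{\Ab}^2\qquad\forall\,u\in V.
\end{equation}
The geometry plays no further role, and from now on we identify $u$ with $\widehat u$.

\subsection{Discretization}

Consider a grid $\xi$ given by $0=\xi_0<\dots<\xi_{N+1}=1$. Let $h$ and $h_{\min}$ be the lengths of its longest and its shortest interval. For $q\ge1$, let $S_q=S_q(\xi)$ consist of the functions in $C^{q-1}[0,1]$ that are polynomials of degree at most $q$ on each interval. Let $S_0$ consist of the piecewise constants. Differentiation maps $S_q$ onto $S_{q-1}$. We put $\Sz_p:=S_p\cap H^1_0(0,1)$.

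For each direction $i=1,\dots,d$, let $\xi_{0,i}\subset\dots\subset\xi_{L,i}$ be nested grids, where $L\ge1$. They define the nested spaces
\[
  V_\ell:=\Sz_p(\xi_{\ell,1})\otimes\dots\otimes\Sz_p(\xi_{\ell,d})\subset V,\qquad\ell=0,\dots,L.
\]
As in the theorems of~\cite{ST}, we take $p\ge3$. The case $p=2$ is added in Remark~\ref{rem:p2}. With $h_\ell$ and $h_{\ell,\min}$ denoting the extreme interval lengths over all directions on level $\ell$, we assume
\begin{equation}\label{eq:grids}
  h_\ell\le c_q\,h_{\ell,\min}\quad(0\le\ell\le L)
  \qquad\text{and}\qquad
  h_{\ell-1}\le c_r\,h_\ell\quad(1\le\ell\le L).
\end{equation}
In~\cite[(2.6)]{ST}, the second condition is printed with the two levels interchanged. The form above is the one used in the proofs there, and uniform refinement gives $c_r=2$.

\begin{notation}\label{not:c}
The letter $c$ stands for positive constants that are determined by $d$, $c_1$, $c_2$, $c_q$, $c_r$ and $\Omega$ alone.
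\end{notation}

\section{The multigrid method}\label{sec:mg}

\subsection{The multigrid cycle}

On each level $\ell\ge1$, the smoother is specified by an inner product $(\cdot,\cdot)_{L_\ell}$ on $V_\ell$, a damping parameter $\tau_\ell>0$ and a number of steps $\nu_\ell\ge1$. We also fix an integer $r\ge1$. The choices $r=1$ and $r=2$ give the V-cycle and the W-cycle.

\begin{algorithms}\label{alg}
Let $x\in V_\ell$ approximate the solution $u\in V_\ell$ of $(u,v)_\A=F(v)$ for all $v\in V_\ell$. A cycle on level $0$ returns $u$. A cycle on level $\ell\ge1$ updates $x$ as follows.
\begin{enumerate}
\item Repeat $\nu_\ell$ times: add to $x$ the function $z\in V_\ell$ with
\[
  (z,v)_{L_\ell}=\tau_\ell\big(F(v)-(x,v)_\A\big)\qquad\forall\,v\in V_\ell .
\]
\item Starting from zero, run $r$ cycles on level $\ell-1$ with the right-hand side $F-(x,\cdot)_\A$, and add the result to $x$.
\item Carry out step 1 again.
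\end{enumerate}
\end{algorithms}

This is~\cite[Algorithm~3.1]{ST}, written without bases. To treat all levels alike, we set $(\cdot,\cdot)_{L_0}:=(\cdot,\cdot)_\A$ and $\tau_0:=\nu_0:=1$. For $\ell=0,\dots,L$, we define $R_\ell:V_L\to V_\ell$ by
\begin{equation}\label{eq:R}
  (R_\ell u,v)_{L_\ell}=\tau_\ell(u,v)_\A\qquad\forall\,v\in V_\ell,
\end{equation}
and we define operators on $V_L$ by
\[
  K_\ell:=(I-R_\ell)^{\nu_\ell},\qquad E_{-1}:=I,\qquad E_\ell:=K_\ell E_{\ell-1}^{\,r}K_\ell .
\]
On $V_\ell$, the operator $E_\ell$ maps the error before a cycle on level $\ell$ to the error after it. On the $\A$-orthogonal complement of $V_\ell$, it is the identity. The matrix of $E_L$ is called $I-B_L^s\A_L$ in~\cite{ST}.

\subsection{An abstract convergence estimate}

\begin{theorem}\label{thm:abstract}
Suppose that
\begin{equation}\label{eq:H1}
  \tau_\ell\|v\|_\A^2\le\|v\|_{L_\ell}^2\qquad\forall\,v\in V_\ell,\quad\ell=1,\dots,L.
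\end{equation}
Suppose also that there is a $\gamma>0$ such that for every $u\in V_L$ there are $w_\ell\in V_\ell$, $0\le\ell\le L$, with $w_L=u$ and
\begin{equation}\label{eq:H2}
  \tau_\ell^{-1/2}\|w_\ell-w_{\ell-1}\|_{L_\ell}+\|w_{\ell-1}\|_\A\le\gamma\|u\|_\A,\qquad\ell=1,\dots,L.
\end{equation}
Then
\[
  0\le(E_Lu,u)_\A\le\Big(1-\frac1{\gamma^2(L+1)}\Big)\|u\|_\A^2\qquad\forall\,u\in V_L.
\]
\end{theorem}

\begin{proof}
Self-adjointness and operator inequalities refer to $(\cdot,\cdot)_\A$. By~\eqref{eq:R}, we have $(u,R_\ell v)_\A=\tau_\ell^{-1}(R_\ell u,R_\ell v)_{L_\ell}$. So $R_\ell$ is self-adjoint, and~\eqref{eq:H1} gives $R_\ell^2\le R_\ell$. Its eigenvalues therefore lie in $[0,1]$, which implies $0\le K_\ell\le I-R_\ell$ and
\begin{equation}\label{eq:K}
  R_\ell\le I-K_\ell^2,\qquad(I-K_\ell)^2\le I-K_\ell^2 .
\end{equation}
By induction, $E_\ell$ is self-adjoint with $0\le E_\ell\le I$, and thus $E_\ell^{\,r}\le E_\ell$.

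We follow the error down the levels. For $\ell=L,\dots,0$, put
\[
  e_L:=u,\qquad e_{\ell-1}:=K_\ell e_\ell,\qquad
  \delta_\ell:=\big(\|e_\ell\|_\A^2-\|e_{\ell-1}\|_\A^2\big)^{1/2}.
\]
Since $(E_\ell e_\ell,e_\ell)_\A=(E_{\ell-1}^{\,r}e_{\ell-1},e_{\ell-1})_\A\le(E_{\ell-1}e_{\ell-1},e_{\ell-1})_\A$, we get
\begin{equation}\label{eq:drop}
  (E_Lu,u)_\A\le\|e_{-1}\|_\A^2=\|u\|_\A^2-\sum_{\ell=0}^L\delta_\ell^2 .
\end{equation}
From~\eqref{eq:K}, we have $\tau_\ell^{-1}\|R_\ell e_\ell\|_{L_\ell}^2=(R_\ell e_\ell,e_\ell)_\A\le\delta_\ell^2$ and $\|e_\ell-e_{\ell-1}\|_\A\le\delta_\ell$. With $w_{-1}:=0$, inequality~\eqref{eq:H2} also holds for $\ell=0$, because the case $\ell=1$ gives $\|w_0\|_\A\le\gamma\|u\|_\A$. Hence, for $\ell=0,\dots,L$,
\begin{align*}
  (e_\ell,w_\ell)_\A-(e_{\ell-1},w_{\ell-1})_\A
  &=\tau_\ell^{-1}(R_\ell e_\ell,w_\ell-w_{\ell-1})_{L_\ell}+(e_\ell-e_{\ell-1},w_{\ell-1})_\A\\
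  &\le\delta_\ell\,\gamma\|u\|_\A .
\end{align*}
The left-hand sides sum to $\|u\|_\A^2$. The Cauchy-Schwarz inequality now gives $\|u\|_\A^2\le\gamma^2(L+1)\sum_\ell\delta_\ell^2$, and we insert this into~\eqref{eq:drop}.
\end{proof}

\section{Approximation error estimates}\label{sec:approx}

\subsection{The univariate case}

We fix an arbitrary grid and write $(Jg)(x):=\int_0^xg(y)\,dy$. Orthogonality refers to $L^2(0,1)$.

\begin{lemma}\label{lem:J}
Let $q\ge0$ and let $g\in L^2(0,1)$ be orthogonal to $S_q$. Then $Jg\in H^1_0(0,1)$ and $\|Jg\|\le h\|g\|$. If $q\ge1$, then $Jg$ is orthogonal to $S_{q-1}$.
\end{lemma}

\begin{proof}
We have $(Jg)(0)=0$ and $(Jg)(1)=(g,1)=0$. If $q\ge1$, then $(Jg,s')=-(g,s)=0$ for all $s\in S_q$, so $Jg$ is orthogonal to $S_{q-1}$.

We prove the bound by induction on $q$. If $q=0$, then $Jg$ vanishes at all grid points. On each grid interval $\omega$, we thus have $|Jg|^2\le h\|g\|_{L^2(\omega)}^2$. Integrating over $\omega$ and summing gives the bound. If $q\ge1$, the induction hypothesis applies to $Jg$, and
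\[
  \|Jg\|^2=-(g,J^2g)\le h\,\|g\|\,\|Jg\| .\qedhere
\]
\end{proof}

For $u\in L^2(0,1)$, let $Tu$ be the minimizer of $\|u-s\|^2+h^4\|s''\|^2$ over $s\in\Sz_p$. The operator $T$ is linear, since $Tu$ is characterized by
\begin{equation}\label{eq:T}
  (Tu,s)+h^4\big((Tu)'',s''\big)=(u,s)\qquad\forall\,s\in\Sz_p .
\end{equation}

\begin{theorem}\label{thm:T}
We have $\|Tu\|\le\|u\|$ for all $u\in L^2(0,1)$. If $p\ge3$, then
\begin{equation}\label{eq:Test}
  \|u-Tu\|^2+h^4\|(Tu)''\|^2\le h^4\|u''\|^2\qquad\forall\,u\in H^2(0,1)\cap H^1_0(0,1).
\end{equation}
\end{theorem}

\begin{proof}
For the first claim, take $s=Tu$ in~\eqref{eq:T}. For the second, write $u''=t+g$ with $t\in S_{p-2}$ and $g$ orthogonal to $S_{p-2}$. As $p-2\ge1$, Lemma~\ref{lem:J} applies to $g$ and to $Jg$. It shows that $J^2g\in H^1_0(0,1)$ and $\|J^2g\|\le h^2\|g\|$. The function $s:=u-J^2g$ vanishes at both end points and satisfies $s''=t$, so $s\in\Sz_p$. Moreover,
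\[
  \|u-s\|^2+h^4\|s''\|^2\le h^4\big(\|g\|^2+\|t\|^2\big)=h^4\|u''\|^2 .
\]
The minimizer $Tu$ does at least as well as $s$.
\end{proof}

\subsection{The multivariate case}

\begin{theorem}\label{thm:tensor}
Let $p\ge3$, $u\in V_L$ and $0\le\ell<L$. There is a function $w_\ell\in V_\ell$ with
\begin{equation}\label{eq:w}
  \|w_\ell\|_{\Ab}\le\|u\|_{\Ab}
  \qquad\text{and}\qquad
  \|u-w_\ell\|\le\sqrt d\,h_\ell^2\,\|u\|_{\Ab}.
\end{equation}
\end{theorem}

\begin{proof}
Let $T_i$ be the operator $T$ for the grid $\xi_{\ell,i}$, acting in the variable $x_i$. It maps $V_L$ into itself and commutes with $\partial_j^2$ for $j\ne i$. We apply Theorem~\ref{thm:T} on the lines parallel to the $x_i$-axis and integrate over the other variables. This shows that $T_i$ is a contraction in $L^2(\Oh)$ and that
\[
  \|\partial_i^2T_iv\|\le\|\partial_i^2v\|,\qquad\|v-T_iv\|\le h_\ell^2\|\partial_i^2v\|\qquad\forall\,v\in V_L .
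\]
So $T_i$ increases none of the terms of $\|v\|_{\Ab}^2$, and $w_\ell:=T_1\cdots T_du\in V_\ell$ satisfies the first estimate. The second follows from
\[
  \|u-w_\ell\|=\Big\|\sum_{i=1}^dT_1\cdots T_{i-1}(u-T_iu)\Big\|\le h_\ell^2\sum_{i=1}^d\|\partial_i^2u\| .\qedhere
\]
\end{proof}

\section{The smoother and the convergence result}\label{sec:smoother}

\subsection{Bounds for the subspace corrected mass smoother}

The smoother is built on the univariate space
\[
  S_p^0:=\big\{s\in S_p:\ s^{(k)}(0)=s^{(k)}(1)=0\text{ for all even }k\text{ with }0\le k<p\big\}
\]
and its $L^2$-orthogonal complement $S_p^1$ in $\Sz_p$.

\begin{lemma}\label{lem:inverse}
For $p\ge2$ and $s\in S_p^0$, we have $\|s''\|\le12\,h_{\min}^{-2}\|s\|$.
\end{lemma}

\begin{proof}
Put $\lambda:=\sqrt{12}/h_{\min}$. On an interval of length $b$, a linear function with slope $m$ has squared $L^2$-norm at least $m^2b^3/12$. Therefore,
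\begin{equation}\label{eq:linear}
  \|t'\|\le\lambda\|t\|\qquad\forall\,t\in S_1 .
\end{equation}
We show $\|s^{(k)}\|\le\lambda\|s^{(k-1)}\|$ by downward induction on $k=p,\dots,1$. The case $k=p$ is~\eqref{eq:linear}. For $k<p$, the product $s^{(k-1)}s^{(k)}$ vanishes at $0$ and $1$, since one of the two orders is even. Thus
\[
  \|s^{(k)}\|^2=-(s^{(k-1)},s^{(k+1)})\le\lambda\,\|s^{(k-1)}\|\,\|s^{(k)}\| .
\]
The cases $k=2$ and $k=1$ together give the claim.
\end{proof}

Fix a level $\ell\ge1$ and put $\sigma_\ell:=144\,h_{\ell,\min}^{-4}$. Let $Q_i^0$ be the $L^2$-orthogonal projector onto $S_p^0(\xi_{\ell,i})$, acting in the variable $x_i$, and let $Q_i^1:=I-Q_i^0$. For $\alpha\in\{0,1\}^d$, the product $Q^\alpha:=Q_1^{\alpha_1}\cdots Q_d^{\alpha_d}$ projects $V_\ell$ onto $\bigotimes_iS_p^{\alpha_i}(\xi_{\ell,i})$. The \emph{subspace corrected mass smoother} is the inner product on $V_\ell$ given by
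\begin{equation}\label{eq:Ldef}
  \|v\|_{L_\ell}^2:=\sum_{\alpha\in\{0,1\}^d}\Big(\beta\|Q^\alpha v\|^2
  +\sum_{i:\,\alpha_i=0}\sigma_\ell\|Q^\alpha v\|^2
  +\sum_{i:\,\alpha_i=1}\|\partial_i^2Q^\alpha v\|^2\Big).
\end{equation}
This is the smoother of~\cite[Section~5.1]{ST}, cf.~\cite[Section~4.2]{HT} for general $d$. For instance, let $d=2$ and let $M_k$ and $B_k$ be the mass and stiffness matrices on $S_p^k$. Then the four summands have the matrices
\begin{align*}
  L_{00}&=(\beta+2\sigma_\ell)M_0\otimes M_0, &
  L_{01}&=M_0\otimes\big((\beta+\sigma_\ell)M_1+B_1\big),\\
  L_{10}&=\big((\beta+\sigma_\ell)M_1+B_1\big)\otimes M_0, &
  L_{11}&=\beta M_1\otimes M_1+B_1\otimes M_1+M_1\otimes B_1 .
\end{align*}

\begin{theorem}\label{thm:smoother}
For $p\ge2$ and all $v\in V_\ell$, we have
\[
  \tfrac12\|v\|_{\Ab}^2\le\|v\|_{L_\ell}^2\le2\|v\|_{\Ab}^2+3d\,\sigma_\ell\|v\|^2 .
\]
\end{theorem}

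\begin{proof}
In~\eqref{eq:Ldef}, we fix $i$ and $\alpha_i$ and sum over the indices $\alpha_j$ with $j\ne i$. The projectors $Q_j^0$ and $Q_j^1$ commute with $\partial_i^2$ and with the projectors for the other directions. They satisfy $\|Q_j^0g\|^2+\|Q_j^1g\|^2=\|g\|^2$ for all $g\in L^2(\Oh)$, so they drop out of the sum. In the same way, $\sum_\alpha\|Q^\alpha v\|^2=\|v\|^2$. This gives the identity
\begin{equation}\label{eq:identity}
  \|v\|_{L_\ell}^2=\beta\|v\|^2+\sum_{i=1}^d\Big(\sigma_\ell\|Q_i^0v\|^2+\|\partial_i^2Q_i^1v\|^2\Big).
\end{equation}
Lemma~\ref{lem:inverse}, applied in the variable $x_i$, yields $\|\partial_i^2Q_i^0v\|^2\le\sigma_\ell\|Q_i^0v\|^2$. Since $v=Q_i^0v+Q_i^1v$, the triangle inequality gives
\[
  \|\partial_i^2v\|^2\le2\sigma_\ell\|Q_i^0v\|^2+2\|\partial_i^2Q_i^1v\|^2
  \quad\text{and}\quad
  \|\partial_i^2Q_i^1v\|^2\le2\sigma_\ell\|Q_i^0v\|^2+2\|\partial_i^2v\|^2 .
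\]
In view of~\eqref{eq:identity} and $\|Q_i^0v\|\le\|v\|$, these imply the lower and the upper bound, respectively.
\end{proof}

\subsection{The overall convergence result}

We can now prove the theorem of Sogn and Takacs~\cite[Corollary~5.1]{ST}.

\begin{corollary}\label{cor:main}
In the setting of Section~\ref{sec:model}, let $p\ge3$ and $\beta\ge0$. Consider Algorithm~\ref{alg} with the smoother~\eqref{eq:Ldef} and any $r\ge1$ and $\nu_\ell\ge1$. Let the damping parameters $\tau_1,\dots,\tau_L\ge\tau>0$ satisfy~\eqref{eq:H1}, which is the case whenever they are at most $1/(2\overline c)$. Then
\[
  0\le(E_Lu,u)_\A\le\Big(1-\frac1{CL}\Big)\|u\|_\A^2\qquad\forall\,u\in V_L,
\]
with $C=c\,(1+\tau^{-1})$ and $c$ as in Notation~\ref{not:c}. In particular, $C$ does not depend on $p$, $\beta$, $L$ or the grid sizes.
\end{corollary}

\begin{proof}
If $\tau_\ell\le1/(2\overline c)$, then~\eqref{eq:equiv} and Theorem~\ref{thm:smoother} give $\tau_\ell\|v\|_\A^2\le\frac12\|v\|_{\Ab}^2\le\|v\|_{L_\ell}^2$, which is~\eqref{eq:H1}.

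Given $u\in V_L$, take $w_0,\dots,w_{L-1}$ from Theorem~\ref{thm:tensor} and put $w_L:=u$, so that~\eqref{eq:w} holds on all levels. For $\ell\ge1$, the difference $z:=w_\ell-w_{\ell-1}\in V_\ell$ satisfies
\[
  \|z\|_{\Ab}\le2\|u\|_{\Ab}\qquad\text{and}\qquad\|z\|\le2\sqrt d\,h_{\ell-1}^2\|u\|_{\Ab}.
\]
By~\eqref{eq:grids}, we have $\sigma_\ell h_{\ell-1}^4\le144(c_qc_r)^4$. Hence Theorem~\ref{thm:smoother} gives
\[
  \|z\|_{L_\ell}^2\le\big(8+1728\,d^2(c_qc_r)^4\big)\|u\|_{\Ab}^2 .
\]
Together with $\|w_{\ell-1}\|_{\Ab}\le\|u\|_{\Ab}$ and~\eqref{eq:equiv}, this proves~\eqref{eq:H2} with $\gamma^2=c\,(1+\tau^{-1})$. Theorem~\ref{thm:abstract} and $L+1\le2L$ complete the proof.
\end{proof}

Since $E_L$ is self-adjoint, the corollary bounds its operator norm with respect to $\|\cdot\|_\A$. The dependence on $\tau$ is implicit in~\cite{ST}, where the damping parameter is treated as a constant. It cannot be avoided, because the smoothing steps have no effect in the limit $\tau_\ell\to0$.

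\begin{remark}
The same proof applies to any other smoother with
\[
  \|v\|_\A^2\le\tau_\ell^{-1}\|v\|_{L_\ell}^2\le C_S\big(\|v\|_\A^2+h_\ell^{-4}\|v\|^2\big)\qquad\forall\,v\in V_\ell,
\]
and gives $C=c\,(1+C_S)$. The symmetric Gauss-Seidel smoother is covered in~\cite[Section~5.2]{ST} through a condition of this form, with $C_S$ depending on $p$.
\end{remark}

\begin{remark}\label{rem:p2}
Corollary~\ref{cor:main} also holds for $p=2$. The condition $p\ge3$ was used only for~\eqref{eq:Test}. An additional factor $c$ on the right-hand side of that estimate changes only the constants in~\eqref{eq:w} and in the corollary. So it suffices to find, for $u\in H^2(0,1)\cap H^1_0(0,1)$, a spline $s\in\Sz_2$ with $\|u-s\|\le h^2\|u''\|$ and $\|s''\|\le c\|u''\|$.

Let $t\in S_1$ interpolate $u'$ at the grid points. Then $t'$ is the $L^2$-projection of $u''$ onto $S_0$, and $u'-t=J(u''-t')$. Hence $\|t'\|\le\|u''\|$, and Lemma~\ref{lem:J} gives $\|u'-t\|\le h\|u''\|$. Let $P$ be the $L^2$-projector onto $S_1$ and put $s:=u-J(u'-Pu')$. Then $s'=Pu'=t+P(u'-t)$. Lemma~\ref{lem:J} and~\eqref{eq:linear} now show that $s\in\Sz_2$ and
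\[
  \|u-s\|\le h\|u'-t\|\le h^2\|u''\|,\qquad
  \|s''\|\le\|t'\|+\lambda\|u'-t\|\le(1+\sqrt{12}\,c_q)\|u''\| .
\]
\end{remark}

\begin{thebibliography}{99}

\bibitem{BY}
{\sc F.~A. Bornemann and H.~Yserentant}, {\em A basic norm equivalence for the theory of multilevel methods}, Numerische Mathematik, 64 (1993), pp.~455--476.

\bibitem{BPWX}
{\sc J.~H. Bramble, J.~E. Pasciak, J.~Wang, and J.~Xu}, {\em Convergence estimates for multigrid algorithms without regularity assumptions}, Mathematics of Computation, 57 (1991), pp.~23--45.

\bibitem{HT}
{\sc C.~Hofreither and S.~Takacs}, {\em Robust multigrid for isogeometric analysis based on stable splittings of spline spaces}, SIAM Journal on Numerical Analysis, 55 (2017), pp.~2004--2024. arXiv:1607.05035.

\bibitem{MST}
{\sc K.-A. Mardal, J.~Sogn, and S.~Takacs}, {\em Robust preconditioning and error estimates for optimal control of the convection-diffusion-reaction equation with limited observation in isogeometric analysis}, SIAM Journal on Numerical Analysis, 60 (2022). Numbering as in arXiv:2012.13003.

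\bibitem{MTT}
{\sc M.~Montardini, S.~Takacs, and M.~Tani}, {\em The Isogeometric Fast Fourier-based Diagonalization method}, preprint, 2025. arXiv:2512.20269.

\bibitem{SMS19}
{\sc E.~Sande, C.~Manni, and H.~Speleers}, {\em Sharp error estimates for spline approximation: Explicit constants, $n$-widths, and eigenfunction convergence}, Mathematical Models and Methods in Applied Sciences, 29 (2019), pp.~1175--1205. Numbering as in arXiv:1810.13418.

\bibitem{SMS22}
{\sc E.~Sande, C.~Manni, and H.~Speleers}, {\em Ritz-type projectors with boundary interpolation properties and explicit spline error estimates}, Numerische Mathematik, 151 (2022). arXiv:2105.11252.

\bibitem{Sogn}
{\sc J.~Sogn}, {\em Schur complement preconditioners for multiple saddle point problems and applications}, PhD thesis, Johannes Kepler University Linz, 2018.

\bibitem{ST19}
{\sc J.~Sogn and S.~Takacs}, {\em Robust multigrid solvers for the biharmonic problem in isogeometric analysis}, Computers \& Mathematics with Applications, 77 (2019), pp.~105--124.

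\bibitem{ST}
{\sc J.~Sogn and S.~Takacs}, {\em Multigrid solvers for isogeometric discretizations of the second biharmonic problem}, Mathematical Models and Methods in Applied Sciences, 33 (2023), pp.~1803--1828. All references are to the version arXiv:2112.12559.

\bibitem{TT}
{\sc S.~Takacs and T.~Takacs}, {\em Approximation error estimates and inverse inequalities for B-splines of maximum smoothness}, Mathematical Models and Methods in Applied Sciences, 26 (2016), pp.~1411--1445.

\bibitem{XLR}
{\sc L.~Xiao, Y.~Li, and D.~Ruppert}, {\em Fast bivariate penalized splines: the sandwich smoother}, arXiv:1011.4916.

\end{thebibliography}
\end{document}
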